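# A Sharp Threshold for Module Design under Area and Pin Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we study the module design problem of Ferreira et al., in which the $n$ components of a netlist are distributed over modules with limited area, wiring capacity and number of external pins. We allow area and wiring limits to be exceeded by a fixed factor $\alpha$ and pin limits by a fixed factor $\beta$, and we allow several copies of a module. For nets of bounded size and without driver–receiver constraints, the curve $1/\alpha+1/\beta=1$ turns out to be an exact threshold. If $1/\alpha+1/\beta\le 1$, for instance if $\alpha=\beta=2$, we find in polynomial time a design that uses polylogarithmically many copies of each module and whose cost is within a polylogarithmic factor of the optimum. If $1/\alpha+1/\beta>1$, it is $\mathcal{NP}$-hard to approximate the number of modules within a factor $o(n)$, even for identical modules, unit areas and two-pin nets. The hardness proof uses a 2026 preprint of OpenAI on the sparsest cut problem.

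**Key Words:** approximation algorithm, cut capacity, graph partitioning, hypergraph clustering, linear programming relaxation, module design

## 1 Introduction

Ferreira, Grötschel, Martin, Weismantel, Kiefl and Krispenz [FGM+93] modelled the assignment of electronic components to multi chip modules as an integer program. Each module has an area limit and a pin limit, and its cost depends on the number of wiring layers it needs. The declared aim of their polyhedral work was an algorithm with provably good solutions. This paper determines how far the limits must be relaxed for such an algorithm to exist.

Earlier results, stated for two-pin nets, are of two kinds. Those of the first kind keep the number $m$ of modules and give up the pin limit. For identical modules, Bansal et al. [BFK+14] exceed the area by a factor $2+\varepsilon$ and the pins by a factor $O(\sqrt{\log n\log m})$. Räcke and Stotz [RS16] obtain the factors $1+\varepsilon$ and $O(\log^{1.5}n\log\log n)$. For modules of different sizes, [KNST14] and [MM14] bound the total number of cut nets. A part with too many pins cannot in general be repaired by subdividing it, because the subdivision may cut far more nets.

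Results of the second kind control the pins but not the number of modules. Lokshtanov and Marx [LM13] decide whether a partition within both limits exists, in time exponential in the pin limit. Hayrapetyan, Kempe, Pál and Svitkina [HKPS05] find one cluster around a given vertex, exceeding the limits by factors $\alpha$ and $\beta$ with $1/\alpha+1/\beta=1$. Uncrossing such clusters gives a partition, but possibly one with $n$ parts.

For a designer, pins are fixed by the connector, whereas further modules can be bought. We show that, for nets of bounded size, the polylogarithmic loss can be moved entirely into the number and cost of the modules. This is possible on and below the curve $1/\alpha+1/\beta=1$. Above the curve nothing substantially better than one module per component can be guaranteed, unless $\mathcal P=\mathcal{NP}$. The algorithm covers different module types and the complete objective function of [FGM+93]. It does not cover their driver–receiver constraints, which we show to be intractable for all $\alpha$ and $\beta$. We know of no earlier polynomial algorithm for general graphs that exceeds both limits by constant factors and gives a polylogarithmic guarantee on the number of modules.

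The paper is organized as follows. Section 2 contains the model and the precise results. Section 3, the main step, shows how to fill a single module. Section 4 assembles the modules into a design. Section 5 contains the lower bounds.

## 2 The Model and the Results

### Description of the Problem

We are given a set $N$ of $n\ge2$ items with areas $f_i\ge0$ and a list of nets $T_t\subseteq N$, $t\in Z$. We write $z=|Z|\ge1$ and assume $2\le|T_t|\le r$. Item $i$ has an integral pin number $d_i$, which is at least the number of nets containing $i$. For a vector $f$ we write $f(X)=\sum_{i\in X}f_i$.

A net is *cut* by $X\subseteq N$ if it meets both $X$ and $N\setminus X$. We set

$$\delta(X):=|\{t: T_t\text{ is cut by }X\}|,\qquad w(X):=d(X)-|\{t:T_t\subseteq X\}| .$$

Thus $\delta(X)$ is the number of external pins of a module holding $X$, and $w(X)$ is its wiring load, called $n(k)$ in [FGM+93]. Both functions are subadditive. Moreover, $w$ is monotone and $d(X)/2\le w(X)\le d(X)$.

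Each module $k\in M$ has an area capacity $F_k>0$ and an integral cut capacity $S_k$. It can be built in several versions $l$, with integral wiring capacity $W_{kl}\ge0$ and cost $C_{kl}\ge0$. Taking $l$ to be the number of layers gives the staircase cost of [FGM+93]. Every external pin costs $\lambda\ge0$. All data are rational.

An *$(\alpha,\beta)$-design* is a partition of $N$ into blocks, each labelled with a pair $(k,l)$, such that every block $B$ satisfies

$$f(B)\le\alpha F_k,\qquad w(B)\le\alpha W_{kl},\qquad \delta(B)\le\beta S_k .$$

Its *cost* is the sum of $C_{kl}+\lambda\delta(B)$ over the blocks. Its *multiplicity* is the largest number of blocks labelled with the same module $k$. The Module Design Problem asks for a cheapest $(1,1)$-design of multiplicity one. If there is one, we call the instance *feasible* and denote the optimal cost by $\mathrm{OPT}$.

The original problem has two further kinds of constraints. Rule (R1) keeps the items of a net together; it is removed by contracting them and adjusting the $d_i$. Rule (R2) requires that a net either lies in one block or has its driver separated from all its receivers. Like the three relaxations of [FGM+93], our model omits (R2). We return to it in Proposition 5.3.

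### Statement of the Results

Throughout, $\alpha,\beta\ge1$ are fixed rational numbers, and hidden constants may depend on them. The net size $r$ may be part of the input.

**Theorem 2.1:** *Let $1/\alpha+1/\beta\le1$. There is a deterministic polynomial algorithm that computes, for every feasible instance, an $(\alpha,\beta)$-design of multiplicity at most $R$ and cost at most $R\cdot\mathrm{OPT}$, where*

$$R=O(r^2\log^3n\,\log(z+1)).$$

*If $1/\alpha+1/\beta<1$, then $R=O(r\log^2n)$.*

For example, one may double all limits. One may also exceed the pin limits by only $1+\varepsilon$, or the area and wiring limits by only $1+\varepsilon$, and the remaining limits by $1+1/\varepsilon$.

We speak of *identical modules* if there is an unlimited supply of one module with one version, and the number of blocks is to be minimized.

**Theorem 2.2:** *Let $1/\alpha+1/\beta>1$. There are constants $m_0$ and $\gamma>0$ such that it is $\mathcal{NP}$-hard to distinguish the following cases for identical modules:*

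*(i) some $(1,1)$-design has at most $m_0$ blocks;*

*(ii) every $(\alpha,\beta)$-design has at least $\gamma n$ blocks.*

*This holds for unit areas, two-pin nets and unlimited wiring capacity, and even if every single item fits on a module.*

**Theorem 2.3:** *Consider feasible instances with identical modules, and let $m$ be the least number of blocks of a $(1,1)$-design.*

*(a) If $1/\alpha+1/\beta<1$, an $(\alpha,\beta)$-design with $O(r^2\log n)\cdot m$ blocks can be computed in deterministic polynomial time.*

*(b) For all $\alpha,\beta$ and every constant $c$, it is $\mathcal{NP}$-hard to compute an $(\alpha,\beta)$-design with at most $cm$ blocks, even for two-pin nets.*

Theorems 2.2 and 2.3(b) rest on the preprint [O26], in the form quoted as Theorem 5.1. The algorithms do not depend on it.

### Two Elementary Operations

The first operation is *merging*. Suppose objects have nonnegative loads of total at most $\Gamma$. As long as two groups both have load at most $1/2$, we unite them. This leaves at most $2\Gamma+1$ groups, and every newly formed group has load at most $1$.

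The second operation is uncrossing, which goes back to [ST04] and is also used in [BFK+14] and [LM13]. For a partition of $N$, let $\varphi_t$ be the number of parts that meet $T_t$, and put $\Psi:=\sum_t(\varphi_t-1)$. The values $\delta$ of the parts add up to at most $2\Psi$.

**Lemma 2.4:** *Let $P_1,\dots,P_Q$ be a partition of $N$ into possibly empty parts, and let $X_j\supseteq P_j$. In polynomial time we can change the partition, without increasing $\Psi$, so that $P_j\subseteq X_j$ and $\delta(P_j)\le\delta(X_j)$ for all $j$.*

*Proof:* If $\delta(P_j)>\delta(X_j)$, replace $P_j$ by $X_j$ and delete the items of $X_j$ from all other parts. The number $\varphi_t$ can increase only if $T_t$ is cut by $X_j$ but not by $P_j$, and then by at most one. It decreases if $T_t$ is cut by $P_j$ but not by $X_j$, since then $T_t\subseteq X_j$. Hence $\Psi$ drops by at least $\delta(P_j)-\delta(X_j)\ge1$. As $\Psi\le rz$, the process stops after at most $rz$ steps. ■

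## 3 Filling a Single Module

In this section $1/\alpha+1/\beta\le1$, and we fix limits $F>0$, $S$ and $W$. We may assume $S\le z$. A set $X$ *fits* if $f(X)\le F$, $w(X)\le W$ and $\delta(X)\le S$. It is *admissible* if $f(X)\le\alpha F$, $w(X)\le\alpha W$ and $\delta(X)\le\beta S$.

**Theorem 3.1:** *Given profits $\pi_i\ge0$, one can compute in deterministic polynomial time an admissible set $X$ with $\pi(X)\ge\pi(A)/\rho$ for every set $A$ that fits. Here $\rho=O(r^2\log^2n\log(z+1))$, and $\rho=O(r\log n)$ if $1/\alpha+1/\beta<1$.*

The idea is to use an approximation of the cut function only to *locate* an optimal set $A$. This yields either a good set directly, or a set that lies almost entirely inside $A$. In the second case a linear program completes it to an admissible set. The approximation error affects only the profit.

Let $\Gamma=C\,r\log(n+1)\ge1$, where the absolute constant $C$ is large enough for its two uses below. Let $b$ be the denominator of $\beta$, and put

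$$\varepsilon:=1-\frac1\alpha-\frac1\beta,\qquad L:=\lceil\log_2(\beta bS+2)\rceil,\qquad \omega:=\begin{cases}3/\varepsilon,&\text{if }\varepsilon>0,\\ 1+4\beta+7\Gamma L,&\text{if }\varepsilon=0.\end{cases}$$

Let $A$ be a most profitable set that fits, and assume $\pi(A)>0$. Its profit lies between $\pi_i$ and $n\pi_i$ for some item $i$. By trying $O(n\log n)$ values we may therefore assume that we know a number $p$ with

$$6\Gamma q\le\pi(A)<12\Gamma q,\qquad\text{where }q:=\omega p\ge2p .$$

It suffices to find an admissible set of profit at least $p$. This gives $\rho=12\Gamma\omega$, as claimed. The algorithm returns the best admissible set it encounters, so wrong guesses do no harm.

### The Linear Program

We use variables $\xi_i\in[0,1]$, a pseudometric $y$ on $N$, and lengths $\ell_t\ge0$. The constraints are

$$|\xi_i-\xi_j|\le y_{ij}\quad(i,j\in N),\qquad y_{ij}\le\ell_t\quad(t\in Z,\ i,j\in T_t), \tag{3.1}$$

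$$\sum_{t\in Z}\ell_t\le S, \tag{3.2}$$

$$\sum_{i\in N}f_i(1-\xi_i)\le F, \tag{3.3}$$

$$\sum_{i\in N}d_i(1-\xi_i)-\sum_{t\in Z}\Big(1-\max_{i\in T_t}\xi_i\Big)\le W. \tag{3.4}$$

Maxima here and below are linearized in the usual way. The set $A$ gives a solution: let $\xi_i=0$ for $i\in A$ and $\xi_i=1$ otherwise, let $y_{ij}=|\xi_i-\xi_j|$, and let $\ell_t=1$ for the nets cut by $A$ and $\ell_t=0$ for the others.

For any solution we consider the *level sets* $X_\theta:=\{i:\xi_i\le\theta\}$, of which there are at most $n+1$. For a vector $x\in\mathbb R^N$ let $\Delta_t(x):=\max_{i\in T_t}x_i-\min_{i\in T_t}x_i$. The next lemma is the trade-off of [HKPS05] in our setting.

**Lemma 3.2:** *Every solution satisfies $\int_0^1\delta(X_\theta)\,d\theta\le S$. Every subset $X$ of $X_{1-1/\alpha}$ satisfies $f(X)\le\alpha F$ and $w(X)\le\alpha W$.*

*Proof:* Net $t$ is cut by $X_\theta$ on an interval of length $\Delta_t(\xi)\le\ell_t$. This proves the first claim. The left-hand sides of (3.3) and (3.4) are the integrals of $f(X_\theta)$ and $w(X_\theta)$ over $[0,1]$. Both integrands are nonnegative and nondecreasing. Restricting the integrals to $[1-1/\alpha,1]$ proves the second claim. ■

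Since $1/\beta\le1-1/\alpha$, some level set $X_\theta$ with $0\le\theta\le1/\beta$ is admissible. If $A$ contains an item $i$ with $\pi_i\ge p$, we are therefore done after solving the program with the extra constraint $\xi_i=0$. We try this for all items. From now on we may assume that $A$ contains no such item, and we set the profits of all such items to zero. Thus $\pi_i<p$ for all $i$.

### Finding a Seed

A *seed* is a set $U\subseteq N$ with $\pi(U)\ge q$ and $\pi(U\setminus A)\le2p$. We need two known results.

*Decomposition trees* [R08]. Let $G$ be a connected capacitated graph on $\nu$ vertices with cut function $g$. One can compute in polynomial time a family of trees with leaf set $V(G)$ that has the following property. For every $A\subseteq V(G)$, one of the trees has an edge set $E_A$ whose removal separates $A$ from the other leaves, with $\sum_{e\in E_A}g(L_e)\le O(\log\nu)\,g(A)$. Here $L_e$ is the set of leaves on one side of $e$.

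*Budgeted coverage* [KMN99]. Given sets with costs, the largest profit that can be covered within a given budget can be approximated in polynomial time within a factor $1-1/e$.

Decomposition trees were applied to budgeted cut problems in [EKLN07], at the price of a polylogarithmic excess over the budget. The following lemma avoids this excess.

**Lemma 3.3:** *In polynomial time we can compute either a set that fits and has profit at least $p$, or a list of sets one of which is a seed.*

*Proof:* Replace each net by a star on its items. Call the resulting multigraph $G_0$, and give each of its edges capacity $1/(S+\frac12)$. Form $G$ by adding a vertex $o$ and joining it to each item $i$ with capacity

$$\min\Big\{4,\ \frac{f_i}{F}+\frac{d_i}{W+\frac12}+\frac1n\Big\}.$$

Every cut net contributes between $1$ and $r-1$ star edges to a cut. By integrality of $\delta$, $w$, $S$ and $W$, every $X\subseteq N$ with $g(X)\le1$ fits. On the other hand, $g(A)\le(r-1)+1+2+1=r+3$.

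Compute the decomposition trees of $G$ and treat each of them as follows. Root it at $o$ and refine it so that every node has at most two children. Let $L_e\subseteq N$ be the set of items below edge $e$, and call $g(L_e)$ the weight of $e$. An edge set is *light* if its total weight is at most $1$. It *covers* the union of its sets $L_e$. By subadditivity of $g$, the set covered by a light edge set fits.

Apply budgeted coverage to the sets $L_e$ with budget $1$. If it returns profit at least $p$, we are done. Otherwise

$$\text{every light edge set covers profit less than }2p. \tag{3.5}$$

Now process the tree from the leaves upwards. Whenever the items that remain below a node have profit at least $q$, detach that node together with its remaining descendants. This produces disjoint subtrees $H$ whose item sets $U_H$ satisfy $q\le\pi(U_H)<2q$. The items left over have profit less than $q$. We put all sets $U_H$ on the list.

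Consider a tree with an edge set $E_A$ of weight at most $O(\log(n+1))(r+3)\le\Gamma$ that separates $A$ from the other leaves. Let $E_H$ be the set of edges of $E_A$ in $H$, and let $D_H$ be the set covered by $E_H$. Every item of $U_H\setminus D_H$ is joined to the top node of $H$ by a path that avoids $E_A$. Hence $U_H\setminus D_H$ is either contained in $A$ or disjoint from $A$.

If $E_H$ is light and $U_H\setminus D_H\subseteq A$, then $U_H$ is a seed by (3.5). Suppose that this never happens. At most $\Gamma$ of the sets $E_H$ are not light, and their subtrees have total profit at most $2\Gamma q$. For all other subtrees we have $A\cap U_H\subseteq D_H$. Their sets $E_H$ can be merged into at most $2\Gamma+1$ light sets. By (3.5),

$$\pi(A)<q+2\Gamma q+2p(2\Gamma+1)\le6\Gamma q,$$

contrary to the choice of $p$. ■

### Completing a Seed

We try every set of the list, so let $U$ be a seed. We add to (3.1)–(3.4) the constraints

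$$\sum_{i\in U}\pi_i\xi_i\le2p, \tag{3.6}$$

$$\sum_{j\in U}\pi_j\max\{0,\ \xi_i-y_{ij}\}\le2p\,\xi_i\qquad(i\in U). \tag{3.7}$$

The solution given by $A$ satisfies them. In (3.7) both sides vanish if $i\in A$, and the left-hand side is $\pi(U\setminus A)$ if $i\notin A$. Improving a seed by a cut computation is an idea familiar from [AL08]. The constraints (3.7) are spreading constraints in the form introduced in [BFK+14].

Compute any solution of the enlarged program.

**Lemma 3.4:** *If $\varepsilon>0$, some level set is admissible and has profit at least $p$.*

*Proof:* The interval $[\varepsilon,1-1/\alpha]$ has length $1/\beta$. By Lemma 3.2 it contains a $\theta$ for which $X_\theta$ is admissible. By (3.6) we have $\pi(U\setminus X_\theta)\le2p/\varepsilon$. Hence $\pi(X_\theta)\ge q-2p/\varepsilon\ge p$. ■

On the curve itself there is no interval to spare. However, if all profitable level sets have too many pins, they use up nearly all of the budget (3.2). What is left for the items with small $\xi_i$ is then so little that these items can be split into admissible pieces.

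We use *region growing* ([LR99], [GVY96]). Given $D>0$ and a multigraph on $n$ vertices with nonnegative edge lengths of total $\Lambda$, one can partition the vertices in polynomial time into clusters of diameter at most $D$, with $O(\log(n+1))\Lambda/D$ edges between different clusters. Diameters refer to shortest paths in the whole graph.

**Lemma 3.5:** *If $\varepsilon=0$, an admissible set of profit at least $p$ can be found in polynomial time.*

*Proof:* By (3.6), the items of $U$ with $\xi_i>1/(2\beta)$ have profit at most $4\beta p$. So the least $\theta_0$ with $\pi(X_{\theta_0})\ge p$ satisfies $\theta_0\le1/(2\beta)$. We may assume that no level set solves the problem. By Lemma 3.2 and integrality of $\delta$,

$$\delta(X_s)\ge\beta S+1/b\qquad\text{for all }s\in[\theta_0,1/\beta]. \tag{3.8}$$

Integration gives $S\ge(1/\beta-\theta_0)(\beta S+1/b)$, that is,

$$\theta_0\ge\frac{1}{\beta(\beta bS+1)} .$$

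Hence $[\theta_0,1/(2\beta)]$ is covered by the $L$ intervals $(\theta,2\theta]$ with $\theta=2^{-h}/(2\beta)$, $h=1,\dots,L$. The items with $\xi_i<\theta_0$ have profit less than $p$. So for one of these values $\theta$ the set

$$U^*:=\{i\in U:\ \xi_i\ge\theta_0,\ \theta<\xi_i\le2\theta\}$$

satisfies

$$\pi(U^*)\ge(q-p-4\beta p)/L=7\Gamma p. \tag{3.9}$$

Put $\sigma:=3\theta$. Then $\theta_0<\sigma<1/\beta$. Define $\xi^+_i:=\max\{\xi_i,\sigma\}$, $\xi^-_i:=\min\{\xi_i,\sigma\}$ and

$$\ell'_t:=\ell_t-\Delta_t(\xi^+).$$

Since $\ell_t\ge\Delta_t(\xi)=\Delta_t(\xi^+)+\Delta_t(\xi^-)$, we have

$$\ell'_t\ge\Delta_t(\xi^-)\ge0. \tag{3.10}$$

By (3.2) and (3.8),

$$\sum_t\ell'_t\le S-\int_\sigma^1\delta(X_s)\,ds\le S-\Big(\frac1\beta-\sigma\Big)\beta S=3\theta\beta S .$$

Give every edge of the star of net $t$ in $G_0$ the length $\ell'_t$. The total length is at most $3r\theta\beta S$. Apply region growing with $D=\theta/2$. The factor $\theta$ cancels, and the clusters $Y$ satisfy

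$$\sum_Y\delta(Y)\le\Gamma\beta S. \tag{3.11}$$

Let $Y$ be a cluster that contains an item $i\in U^*$. We claim that

$$Y\subseteq X_\sigma\qquad\text{and}\qquad\pi(Y\cap U)\le4p. \tag{3.12}$$

For $j\in Y$ take a path from $i$ to $j$ of length at most $\theta/2$, and consider the nets to which its edges belong. By (3.10), every item $u$ of these nets has $\xi^-_u\le\xi_i+\theta/2<\sigma$, and hence $\xi_u<\sigma$. In particular $j\in X_\sigma$. It also follows that $\ell'_t=\ell_t$ for all these nets. Therefore (3.1) and the triangle inequality give $y_{ij}\le\theta/2\le\xi_i/2$. Now (3.7) yields $\pi(Y\cap U)\,\xi_i/2\le2p\,\xi_i$, which proves (3.12).

Consider only the clusters that meet $U^*$. By (3.11), at most $\Gamma$ of them have $\delta(Y)>\beta S$. By (3.12), these contain at most $4\Gamma p$ of the profit of $U^*$. Merge the others into at most $2\Gamma+1$ groups, in each of which the values $\delta(Y)$ add up to at most $\beta S$. (If $S=0$, one group suffices.) The union of a group lies in $X_\sigma$, so it is admissible by Lemma 3.2. By (3.9) the groups together have profit at least $3\Gamma p\ge(2\Gamma+1)p$. One of them therefore has profit at least $p$. ■

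Lemmas 3.3, 3.4 and 3.5 prove Theorem 3.1.

## 4 Assembling the Modules

### Different Modules

We cover the items greedily, in the manner of coverage with group budgets [CK04], and then uncross the cover.

*Proof of Theorem 2.1:* An *option* of module $k$ is a pair $(l,s)$, where $l$ is a version and $s$ is an integer with $0\le s\le\min\{S_k,z\}$. It has limits $(F_k,s,W_{kl})$ and *price* $C_{kl}+\lambda s$. In an optimal design, the block $A_k$ of a used module $k$ fits an option of some price $c_k$, and $\sum_kc_k=\mathrm{OPT}$.

By trying $0$ and polynomially many powers of two, we may assume that we know $\Lambda$ with $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$.

The algorithm works in rounds. Let $V$ be the set of items that are uncovered at the start of a round. We go through the modules one by one. For every option of the current module we apply Theorem 3.1, with profit $1$ on the currently uncovered items and $0$ elsewhere. The profit of the returned set is its *gain*. The set is *acceptable* if its gain is positive and

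$$\text{price}\cdot|V|\le2\rho\Lambda\cdot\text{gain}. \tag{4.1}$$

If the module has acceptable sets, we select one of largest gain and mark its items as covered.

Let $V'$ be the set of items that are uncovered at the end of the round. The option used by $A_k$ returns a set of gain at least $|A_k\cap V'|/\rho$. Whether or not this set is acceptable, the gain realized by module $k$ is at least

$$\frac{|A_k\cap V'|}{\rho}-\frac{c_k|V|}{2\rho\Lambda},$$

where the second term is read as $0$ if $\Lambda=0$. Summing over the used modules gives $|V|-|V'|\ge|V'|/\rho-|V|/(2\rho)$, that is,

$$|V'|\le\Big(1-\frac1{2\rho+2}\Big)|V| .$$

So all items are covered after at most $(2\rho+2)\ln n+1$ rounds. Runs that take longer are abandoned, and the cheapest completed run is kept.

Each module is selected at most once per round. By (4.1), the prices paid in a round add up to at most $2\rho\Lambda(|V|-|V'|)/|V|$. The total price is thus at most $2\rho\Lambda(1+\ln n)$.

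Assign every item to a selected set that contains it, and apply Lemma 2.4. Since $f$ and $w$ are monotone, every block is admissible for its option. Its cost is at most $\beta$ times the price of that option. Hence $R=O(\rho\log n)$. ■

### Identical Modules

For identical modules one logarithm can be saved by the covering and aggregation scheme of [BFK+14]. With Lemma 2.4 it causes no further loss in $\alpha$ or $\beta$.

*Proof of Theorem 2.3(a):* Let $h=\lceil\log_2n\rceil$. Start with all profits equal to $1$. Repeatedly apply Theorem 3.1 and halve the profits in the returned set, until every item has been covered at least $h$ times.

Some optimal block carries a fraction $1/m$ of the current profit. So each step multiplies the total profit by at most $1-1/(2\rho m)$. Once the total is at most $2^{-h}$, we have stopped. We thus obtain admissible sets $X_1,\dots,X_Q$ with $Q\le4\rho mh$.

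Order these sets at random, and assign item $i$ to the first set $X_{j(i)}$ that contains it. Among the sets that contain a whole net, only the first can receive an item of that net. Hence

$$\Psi\le\Phi:=\sum_t|\{i\in T_t:\ T_t\text{ is cut by }X_{j(i)}\}| .$$

An item goes to a given set with probability at most $1/h$. Therefore the expectation of $\Phi$ is at most $Q\beta Sr/h\le4r\rho m\beta S$. After an initial segment of the order has been fixed, each unassigned item is equally likely to go to each set containing it. So an order with $\Phi\le4r\rho m\beta S$ can be found by conditional expectations.

Lemma 2.4 now gives a partition into admissible parts $P_j$ with $\sum_j\delta(P_j)\le8r\rho m\beta S$. Give $P_j$ the load

$$\frac{f(P_j)}{\alpha F}+\frac{w(P_j)}{\alpha W}+\frac{\delta(P_j)}{\beta S},$$

where $0/0=0$. We have $f(N)\le mF$ and $\sum_jw(P_j)\le d(N)\le2mW$. The total load is thus at most $(3+8r\rho)m$. By subadditivity, every group of load at most $1$ is admissible. Merging leaves $O(r\rho m)$ admissible blocks. ■

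## 5 Limits of Approximation

For a graph with edge weights, let $c(Y)$ be the weight of the cut defined by $Y$, and let $\mu(Y)$ be the fraction of the vertices that lie in $Y$. We use the following result of [O26, Section 8], in the form recorded in [B26, Lemma 3]. Gaps of this kind were previously known under the Small-Set Expansion Hypothesis [RST12].

**Theorem 5.1 ([O26]):** *There is a constant $\tau>0$ such that, for every fixed integer $h\ge1$, it is $\mathcal{NP}$-hard to distinguish the following cases for a graph with nonnegative rational edge weights.*

*YES: Some set $Y$ has $\tau\le\mu(Y)\le1-\tau$ and $c(Y)\le1$.*

*NO: Every set $Y$ has $c(Y)\ge h\,\mu(Y)(1-\mu(Y))$.*

We need cheap cuts of prescribed size. They are obtained by taking a Cartesian power.

**Lemma 5.2:** *For every rational $\varepsilon\in(0,1/2)$ there is a constant $m_1$ such that it is $\mathcal{NP}$-hard to distinguish the following cases for a weighted graph in which all weighted degrees are at most $\varepsilon$.*

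*YES: The vertices can be partitioned into at most $m_1$ cells, each with $\mu\le\varepsilon$, such that every union of cells has $c\le\varepsilon$.*

*NO: Every set $X$ with $\varepsilon\le\mu(X)\le1-\varepsilon$ has $c(X)\ge1/\varepsilon$.*

*Proof:* Choose an integer $D\ge3$ with $(1-\tau)^D\le\varepsilon$, and an integer $h\ge2D/\varepsilon^3$. Take an instance of Theorem 5.1 with vertex set $V$ and $|V|=\nu$. Truncating the weights at $h$ preserves both cases. We may assume that $\nu$ exceeds any prescribed constant, since smaller instances can be solved by enumeration.

The new graph has vertex set $V^D$. Two tuples that differ in exactly one coordinate, with entries $u$ and $v$ there, are joined with weight $(\varepsilon/D)\,c_{uv}/\nu^{D-1}$. The weighted degrees are at most $\varepsilon h/\nu^{D-2}\le\varepsilon$. For $X\subseteq V^D$, the new cut weight is

$$\frac\varepsilon D\sum_{j=1}^D\mathbb E\,[c(X^j)].$$

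Here $X^j\subseteq V$ is the slice of $X$ in direction $j$, with the other coordinates chosen uniformly at random.

In the YES case, the cells are the $2^D$ products of $Y$ and $V\setminus Y$. Each has $\mu\le(1-\tau)^D\le\varepsilon$. Every slice of a union of cells is $\emptyset$, $Y$, $V\setminus Y$ or $V$. So every such union has cut weight at most $\varepsilon$.

In the NO case, $c(X^j)\ge h\mu(X^j)(1-\mu(X^j))$. The Efron–Stein inequality [ES81], applied to the indicator function of $X$, states that

$$\sum_j\mathbb E\,[\mu(X^j)(1-\mu(X^j))]\ge\mu(X)(1-\mu(X)).$$

For $\varepsilon\le\mu(X)\le1-\varepsilon$, the cut weight is therefore at least $(\varepsilon/D)\,h\,\varepsilon/2\ge1/\varepsilon$. ■

To turn a weighted graph on $n$ items into a netlist, put $Q:=\lceil n^2/\varepsilon\rceil$ and replace an edge of weight $x$ by $\lceil Qx\rceil$ parallel two-pin nets. For weights at most $1$ this takes polynomial time, and

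$$Q\,c(X)\le\delta(X)\le Q\,(c(X)+\varepsilon)\qquad\text{for all }X. \tag{5.1}$$

In the next two proofs all areas are $1$ and the wiring capacity is unlimited.

*Proof of Theorem 2.2:* Choose a rational number $a$ with $1-1/\beta<a<1/\alpha$. Then choose a rational $\varepsilon>0$ with

$$\alpha(a+2\varepsilon)\le1-\varepsilon,\qquad\beta(1-a+3\varepsilon)\le(1-\varepsilon)^2. \tag{5.2}$$

Take a graph $J$ from Lemma 5.2, with $\nu$ vertices and $\nu$ large. Add a *core* $K$ of $\kappa:=\lfloor\varepsilon\nu\rfloor$ new items. Join any two core items with weight $\varepsilon/\kappa$. Join every core item to every vertex of $J$ with weight $1/(\kappa\nu)$. From now on $c$ refers to the enlarged graph, while $\mu$ still refers to $J$. Convert the graph into a netlist, and set

$$F:=(a+2\varepsilon)\nu,\qquad S:=\lceil Q(1-a+2\varepsilon)\rceil\le Q(1-a+3\varepsilon).$$

By (5.2) we have $1-a\ge3\varepsilon$, so $S\ge5\varepsilon Q$. Every single item has $c\le2\varepsilon$ and thus fits on a module.

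In the YES case, let $Y$ be a union of cells with $a\le\mu(Y)\le a+\varepsilon$. The block $K\cup Y$ has area at most $F$ and satisfies $c(K\cup Y)\le(1-a)+\varepsilon$. It fits by (5.1). Every remaining cell has area at most $\varepsilon\nu$ and $c\le2\varepsilon$, so it fits as well. Hence $m_0:=m_1+1$ blocks suffice.

In the NO case, let $X$ be a block of an $(\alpha,\beta)$-design. By (5.1) and (5.2), $c(X)\le(1-\varepsilon)^2$. Put $j:=|X\cap K|$ and $x:=\mu(X\setminus K)$. The edges inside the core give $\varepsilon j(\kappa-j)/\kappa\le1$. Therefore $\min\{j,\kappa-j\}\le2/\varepsilon$.

Suppose that $\kappa-j\le2/\varepsilon$. Since $\nu$ is large, $j/\kappa\ge1-\varepsilon$. The edges between the core and $J$ then give

$$(1-\varepsilon)(1-x)\le c(X)\le(1-\varepsilon)^2,$$

so $x\ge\varepsilon$. The area bound and (5.2) give $x\le1-\varepsilon$. But then the edges of $J$ alone contribute at least $1/\varepsilon>1$ to $c(X)$, a contradiction.

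Thus every block contains at most $2/\varepsilon$ core items. There are at least $\varepsilon\kappa/2\ge\varepsilon^2n/8$ blocks. ■

*Proof of Theorem 2.3(b):* Choose $\varepsilon\le1/(4\alpha)$ with $3\beta\varepsilon^2<1$. Convert a graph from Lemma 5.2 into a netlist, and set $F:=n/(2\alpha)$ and $S:=\lceil2\varepsilon Q\rceil\le3\varepsilon Q$. For large $n$, every single item fits, so the instance is feasible.

In the YES case, pack the cells greedily into blocks of area at most $F$. All blocks but the last have $\mu\ge1/(4\alpha)$, and all of them fit by (5.1). Hence $m\le4\alpha+1$.

In the NO case, a block of an $(\alpha,\beta)$-design has $\mu\le1/2$ and $c\le3\beta\varepsilon<1/\varepsilon$. It therefore has $\mu<\varepsilon$, and there are more than $1/\varepsilon$ blocks. Since $\varepsilon$ may be taken arbitrarily small, the claim follows. ■

It remains to justify the omission of rule (R2).

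**Proposition 5.3:** *Suppose that designs must satisfy (R2). For all $\alpha,\beta$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to find an $(\alpha,\beta)$-design with at most $n^{1-\varepsilon}m$ blocks. Here the modules are identical, $m$ is the least number of blocks of a $(1,1)$-design, and all nets have size $\lfloor\alpha\rfloor+3$.*

*Proof:* Take a graph with chromatic number $\chi$. Its vertices become items of area $0$, and we add $\lfloor\alpha\rfloor+1$ large items of area $F=1$. For every edge $uv$ we create a net subject to (R2). Its driver is $u$, and its receivers are $v$ and all large items. The pin and wiring limits are chosen so large that they are irrelevant.

No block of an $(\alpha,\beta)$-design can hold a whole net. So (R2) separates $u$ from $v$, and the design yields a proper colouring. Conversely, the colour classes and the single large items form a $(1,1)$-design, so $m\le\chi+\lfloor\alpha\rfloor+1$. The claim follows because, for every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate $\chi$ within $n^{1-\varepsilon}$ [Z07]. ■

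For nets of bounded size, Theorems 2.1 and 2.2 thus decide for every pair $(\alpha,\beta)$ whether a polylogarithmic guarantee is possible. Two quantitative questions remain open. For identical modules below the curve, the best factor is not constant and is at most $O(\log n)$, but we do not know its order. We also do not know the right dependence on $r$, and our bounds say little when some nets contain a large part of the items.
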